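\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,palatino}
\usepackage[square]{natbib}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\prop}{\mathsf{prop}}
\newcommand{\mms}{\mathsf{mms}}
\newcommand{\alg}{\textsc{Pay-and-Fill}}

\title{Approximate Class Proportionality Has an Asymptotically Cubic Welfare Cost in Online Divisible Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online class matching, items arrive one at a time and are matched to agents who are divided into $k$ classes. With divisible items, an online algorithm can obtain a $1-1/e$ fraction of the optimal welfare, or it can give each class a $1-1/e$ fraction of its proportional share. Hosseini, Huang, Igarashi, and Shah asked whether the first guarantee can be combined with a reasonable approximation of the second.

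We prove that it cannot be combined with any positive approximation, even with two classes and even if the algorithm may randomize and discard items. We also determine the leading term of the loss. For every $k\ge2$, the best welfare ratio of an $\alpha$-class-proportional algorithm for divisible items is
\[
1-\frac1e-\Bigl(1-\frac1k\Bigr)\frac{\alpha^3}{3e}+O(\alpha^4)\qquad\text{as }\alpha\to0 .
\]
The matching guarantee comes from a new deterministic algorithm, \alg, which applies for $\alpha\le1/2$. For larger values of $\alpha$ our bounds are explicit but do not coincide. When the number of classes is unrestricted, the best ratio lies between $0.5956$ and $0.6094$ at $\alpha=1/2$, and it is below $0.5436$ at $\alpha=1-1/e$.
\end{abstract}

\section{Introduction}

A platform that matches arriving goods to recipients may have to answer both for the number of goods it places and for how they are spread across communities. \citet{HHIS} formalized the second concern as \emph{class fairness}. Agents belong to $k$ known classes, each agent can use one unit of the items she likes, and each item must be assigned when it arrives. For divisible items, their algorithm \textsc{Equal-Filling} gives every class a $1-1/e$ fraction of its proportional share, which is optimal. Its welfare guarantee is only $1/2$, whereas ordinary water-filling, which ignores the classes, guarantees $1-1/e$.

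\paragraph{Proportionality and welfare.} It is not evident that these two goals conflict. Class proportionality only sets a floor under the value of each class. Offline it costs no welfare, because any matching can be augmented to a maximum one without lowering any agent's value. Online, the instance that defeats \textsc{Equal-Filling} does not settle the matter.

\begin{example}[after \citealp{HHIS}]\label{ex:intro}
There are $k-1$ classes with one agent each and one class with $k$ agents. First come $k$ items that everybody likes. Then each lone agent is offered an item that only she likes. \textsc{Equal-Filling} saturates the lone agents with the common items, so it places only $k$ of the $2k-1$ items. However, an $\alpha$ fraction of the proportional share requires only $\alpha$ units for each lone agent. Sending the rest of the common items to the large class gives a welfare ratio above $1-\alpha/2$, which exceeds $1-1/e$ for every $\alpha\le1-1/e$.
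\end{example}

\citet{HHIS} asked whether approximate class envy-freeness or class proportionality is compatible with a welfare ratio above $1/2$, and in the best case with $1-1/e$. The envy-freeness half of this question has since been studied by \citet{HJSSS} and \citet{BS}. We address the other half.

\begin{quote}
\textit{How much welfare must an online algorithm give up in order to promise every class an $\alpha$ fraction of its proportional share?}
\end{quote}

\subsection{Our Results}

Let $\beta_k(\alpha)$ be the supremum of the welfare ratios of $\alpha$-class-proportional online algorithms for divisible items and $k$ classes, and let $\beta_\infty(\alpha)=\inf_k\beta_k(\alpha)$.

\begin{theorem}\label{thm:main}
For every $k\ge2$, as $\alpha\to0$,
\[
\beta_k(\alpha)=1-\frac1e-\Bigl(1-\frac1k\Bigr)\frac{\alpha^3}{3e}+O(\alpha^4),
\]
where the implied constant does not depend on $k$.
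\end{theorem}

Theorem~\ref{thm:main} is the combination of the following two results. Table~\ref{tab:summary} evaluates them at several values of $\alpha$.

\begin{itemize}
\item \textbf{Impossibility} (Theorem~\ref{thm:imp}). We have $\beta_k(\alpha)<1-1/e$ for all $k\ge2$ and $0<\alpha\le1-1/e$. On the same range, $\beta_\infty(\alpha)\le1-e^{\alpha^3/3-1}$. Moreover, $\beta_\infty(1-1/e)<0.5436$, which limits any improvement of \textsc{Equal-Filling} that keeps its proportionality guarantee for all $k$. These bounds also apply to randomized algorithms for indivisible items, and they do not assume non-wastefulness.

\item \textbf{Algorithm} (Theorem~\ref{thm:alg}). For divisible items and $\alpha\le1/2$, the deterministic algorithm \alg{} is non-wasteful and $\alpha$-class proportional. Its welfare guarantee can be made arbitrarily close to $1-\frac13e^{\alpha-1}\bigl(2+(1-2\alpha)^{3/2}\bigr)$. For $\alpha\le1/3$, a variant also recovers the factor $1-1/k$ in Theorem~\ref{thm:main}.
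\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lccccc}
\toprule
$\alpha$ & $0.2$ & $0.3$ & $0.4$ & $0.5$ & $1-1/e$\\
\midrule
Threshold algorithm of \citet{BS} & $0.6240$ & $0.6126$ & $0.5941$ & $0.5654$ & $0.5$\\
\alg & $0.6308$ & $0.6270$ & $0.6177$ & $0.5956$ & --\\
Upper bound on $\beta_\infty(\alpha)$ & $0.6310$ & $0.6279$ & $0.6213$ & $0.6094$ & $0.5436$\\
\bottomrule
\end{tabular}
\caption{Welfare ratios for divisible items and an unrestricted number of classes. Without fairness the optimal ratio is $0.6321\ldots$ The first row is explained in Section~\ref{sec:related}. The first four upper bounds use Proposition~\ref{prop:general} with $\rho=0.22,\,0.35,\,0.5,\,0.6$ and $k\to\infty$.}
\label{tab:summary}
\end{table}

Our hard instance places two upper-triangular graphs on the same items. One lies in the small classes and determines their proportional shares. The other lies in a large class and determines the optimal matching. The large class is about $1/\alpha$ times as big as all other classes together, and most of it is needed again later. Unlike in Example~\ref{ex:intro}, it therefore cannot absorb items for free.

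Our algorithm records what it may still owe to a class as debts on tokens, which mark where the class has capacity that its share does not yet count. It pays a debt only when the share grows. Everything else is distributed by water-filling, and whatever a class receives in this way can be credited against its debts.

\subsection{Related Work}\label{sec:related}

\paragraph{Online matching.} The ratio $1-1/e$ and the upper-triangular instance are due to \citet{KVV}, and the deterministic fractional counterpart to \citet{KP}. Our welfare analysis adds a potential function to the usual primal--dual argument \citep{BJN,DJK}. Serving a second objective first and water-filling the remainder is also the outline of the \textsc{PushAndWaterfill} algorithm of \citet{CJS} for matching with advice. There the second objective is given as a matching, whereas here it is itself an online matching problem in each class.

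\paragraph{Fair division.} On indivisible items, the valuation of a class is a matroid rank function. For such valuations, \citet{BV} showed that exact maximin shares and optimal welfare can be attained together offline.

\paragraph{Fairness in online matching.} The closest earlier results concern $\alpha$-class envy-freeness ($\alpha$-CEF). For non-wasteful $\alpha$-CEF algorithms, \citet{HJSSS} bounded the welfare ratio by $1/(1+\alpha)$. \citet{BS} improved this to
\[
1-\frac{e^{\alpha-1}}{1+\alpha}=1-\frac1e-\frac{\alpha^2}{2e}+O(\alpha^3).
\]
Both arguments use envy to keep items away from a large class. Proportionality imposes no such restriction, and \alg{} exceeds both the displayed bound for small $\alpha$ and its order of accuracy: among deterministic non-wasteful algorithms, envy-freeness costs order $\alpha^2$ while proportionality costs order $\alpha^3$. We borrow from these papers the two-phase form of the hard instance, and from \citet{BS} the triangular second phase.

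\citet{BS} also gave a threshold algorithm for divisible items that is $(1-e^{-\gamma})$-CEF and has welfare ratio $1-e^{\gamma-1}/(1+\gamma)$, for $\gamma\in[0,1]$. The proportionality argument of \citet{HHIS} carries over to it with the same factor $1-e^{-\gamma}$, so we use it as the baseline in Table~\ref{tab:summary}. We know of no earlier upper bound below $1-1/e$ that follows from class proportionality alone.

\section{Model}\label{sec:model}

We use the model of \citet{HHIS}. An instance is a bipartite graph between agents $N$ and items $M$, together with a partition of $N$ into classes $N_1,\dots,N_k$. An agent \emph{likes} the items adjacent to her. Throughout, $k\ge2$ and $q=1-1/k$.

\paragraph{Matching.} A matching is a nonnegative matrix $X=(x_{a,o})_{a\in N,o\in M}$ whose row and column sums are at most $1$. We may assume that algorithms assign items only to agents who like them. The \emph{level} of agent $a$ is $x_a=\sum_o x_{a,o}$, and she is \emph{saturated} if $x_a=1$. The bundle of class $j$ is the vector $Y_j(X)=(\sum_{a\in N_j}x_{a,o})_{o\in M}$.

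\paragraph{Class valuations.} The value $V_i(X)$ is the total amount of liked items that $X$ gives to the agents in $N_i$. For $y\in[0,1]^M$, let $V_i^*(y)$ be the largest value of class $i$ under a matching that uses at most $y_o$ of each item $o$. The function $V_i^*$ is monotone and concave.

\subsection{Solution Concepts}

The \emph{proportional share} of class $i$ is $\prop_i=\max_X\min_j V_i^*(Y_j(X))$, where $X$ ranges over all matchings. Restricting $X$ to integral matchings gives the \emph{maximin share} $\mms_i$.

\begin{definition}
A matching $X$ is \emph{$\alpha$-class proportional} ($\alpha$-CPROP) if $V_i(X)\ge\alpha\,\prop_i$ for every $i$. It is \emph{$\beta$-USW} if its utilitarian social welfare $\sum_iV_i(X)$ is at least $\beta$ times that of every matching. It is \emph{non-wasteful} (NW) if every item liked by an unsaturated agent is fully assigned.
\end{definition}

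\subsection{Online Model}

The agents and classes are known in advance. An unknown number of items arrive in adversarial order. Each reveals its edges on arrival and is divided irrevocably. An algorithm has one of the properties above if its final matching has it on every instance. For a randomized algorithm, CPROP and USW refer to the expected values $\mathbb E[V_i(X)]$.

\begin{definition}
For $0<\alpha\le1-1/e$, let $\beta_k(\alpha)$ be the supremum of all $\beta$ such that some online algorithm for divisible items is $\alpha$-CPROP and $\beta$-USW on instances with $k$ classes. Let $\beta_\infty(\alpha)=\inf_{k\ge2}\beta_k(\alpha)$.
\end{definition}

Randomization does not change these quantities. The expected allocation of an item depends only on the items seen so far, so it defines a deterministic online algorithm for divisible items with the same CPROP and USW guarantees. In particular, upper bounds on $\beta_k(\alpha)$ apply to randomized algorithms for indivisible items.

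\section{A Deterministic Algorithm for Divisible Items}\label{sec:alg}

\subsection{Algorithm \alg}

The algorithm has parameters $\alpha\in(0,1/2]$ and an integer $m\ge2$.

\paragraph{Copies and lots.} We scale the instance by $km$. Each agent becomes $km$ \emph{copies} of capacity $1$, and each item becomes $m$ consecutive \emph{lots} of mass $k$. Edges are inherited, and $C_i$ denotes the set of copies in class $i$. To \emph{pour} into a set of copies means to raise its lowest levels continuously and equally, never above $1$. All copies of an agent will have the same level at all times. Dividing all masses by $km$ gives a matching of the original instance.

\paragraph{Tokens.} Each class $i$ keeps a list of \emph{registered} lots. For $B\subseteq C_i$, let $\nu_i(B)$ be the largest number of copies in $B$ that can be matched to distinct registered lots that they like. Let $B_i(\theta)$ be the set of copies in $C_i$ whose current level is at most $\theta$, and define
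\[
d_i(\theta)=|B_i(\theta)|-\nu_i(B_i(\theta)).
\]
Adding a copy to $B$ raises $|B|-\nu_i(B)$ by $0$ or $1$, so $d_i$ is a nonnegative, nondecreasing, integer-valued step function. We represent it by $d_i(1)$ \emph{tokens} on $[0,1]$, exactly $d_i(\theta)$ of which lie in $[0,\theta]$. When levels change, the tokens move accordingly and keep their order.

\begin{lemma}\label{lem:tokens}
The tokens of class $i$ behave as follows.
\begin{enumerate}
\item[(a)] During a pour they move continuously and only upward. Their total displacement is at most the mass that the class receives. If mass is added only at levels at least $z$, then tokens below $z$ do not move.
\item[(b)] If registering a lot leaves $\nu_i(C_i)$ unchanged, then the tokens are unchanged. Otherwise exactly one token is deleted, and its position is at least the lowest level of a copy in $C_i$ that likes the lot.
\end{enumerate}
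\end{lemma}

\begin{proof}
(a) Between any two moments of a pour, $B_i(\theta)$ can only shrink. Hence
\[
0\le d_i^{\rm old}(\theta)-d_i^{\rm new}(\theta)\le|B_i^{\rm old}(\theta)|-|B_i^{\rm new}(\theta)|.
\]
The first inequality says that no token moves down. Integrated over $\theta\in[0,1]$, the middle term is the total displacement and the last term is the mass received. This also gives continuity. For $\theta<z$ the last term is zero.

(b) We use a standard exchange fact: if a new lot increases $\nu_i(B)$, then it increases $\nu_i(B')$ for every $B'\supseteq B$. To see this, let $F$ be a maximum matching into $B$ after the registration, and let $F'$ be a maximum matching into $B'$ before it. In $F\triangle F'$, follow the path that starts at the new lot. Every copy on this path is covered by $F$ and so lies in $B$. If the path ended at a lot, switching $F$ along it would give a matching into $B$ of size $|F|$ that avoids the new lot, which is impossible. So the path ends at a copy and augments $F'$.

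It follows that registration either leaves $d_i$ unchanged, or lowers it by one on an interval $[z',1]$. The latter deletes a token at $z'$, and it requires some copy in $B_i(z')$ to like the lot.
\end{proof}

\paragraph{Algorithm description.} Every token carries a \emph{debt}, initially $\alpha$. There are two kinds of pours. During a \emph{payment}, the debt of each token falls by $1/2$ per unit of distance that the token moves. During a \emph{fill}, it falls by $1$ per unit of distance. A debt that reaches zero stays at zero. If several tokens share the position at which one must be deleted, the choice is arbitrary. Algorithm~\ref{alg:main} gives the procedure.

\begin{algorithm}[ht]
\caption{\alg}\label{alg:main}
\DontPrintSemicolon
Each class $i$ starts with $|C_i|$ tokens at position $0$, each with debt $\alpha$\;
\For{each lot of the arriving item}{
  \For{$i=1$ \KwTo $k$}{
    Register the lot with class $i$\;
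    \If{this deletes a token with debt $h>0$}{
      \textbf{Payment:} pour into the copies in $C_i$ that like the lot, until the mass poured equals $h$ plus the debt cancelled during this pour\;
    }
  }
  \textbf{Fill:} pour the rest of the lot into all copies that like it, until the lot is exhausted or they are all saturated\;
}
\end{algorithm}

The \emph{skipping variant} differs only on lots for which some neighbor has level below $\alpha$ when the lot arrives. For such a lot, choose one class that contains a lowest neighbor. The lot is not registered with this class. Instead, one unit of the lot is poured, as a fill, into the copies of this class that like it. There is room for this unit, since the lowest neighbor has $km\ge4$ copies at a level below $1/2$.

To state the guarantees, let
\[
c(\alpha)=\frac{e^{\alpha-1}}3\Bigl(2+(1-2\alpha)^{3/2}\Bigr).
\]
Since $\frac13\bigl(2+(1-2\alpha)^{3/2}\bigr)=1-\alpha+\frac{\alpha^2}2+\frac{\alpha^3}6+O(\alpha^4)=e^{-\alpha}+\frac{\alpha^3}3+O(\alpha^4)$, we have
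\begin{equation}\label{eq:c}
c(\alpha)=\frac1e+\frac{\alpha^3}{3e}+O(\alpha^4).
\end{equation}

\begin{theorem}\label{thm:alg}
For divisible items, every $\varepsilon>0$, and all sufficiently large $m$:
\begin{enumerate}
\item[(i)] If $0<\alpha\le1/2$, then \alg{} is NW, $\alpha$-CPROP, and $(1-c(\alpha)-\varepsilon)$-USW.
\item[(ii)] If $0<\alpha\le1/3$, then the skipping variant with parameter $\alpha'=\alpha/(1-\alpha)$ is NW, $\alpha$-CPROP, and $\bigl(1-\frac1e-q\,(c(\alpha')-\frac1e)-\varepsilon\bigr)$-USW.
\end{enumerate}
\end{theorem}

\subsection{Analysis}

The next two lemmas apply to both versions, run with parameter $\alpha\le1/2$. Let $W_i$ be the mass that class $i$ has received in the scaled instance.

\begin{lemma}\label{lem:invariant}
At all times, every token with position $z$ and debt $h>0$ satisfies
\begin{equation}\label{eq:inv}
z+h\ge\alpha\qquad\text{and}\qquad z+2h\le2\alpha .
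\end{equation}
Every payment for a debt $h$ can be completed, and it uses mass $P\in[h,2h]$. After each lot, $W_i\ge\alpha\,\nu_i(C_i)$.
\end{lemma}

\begin{proof}
Initially \eqref{eq:inv} holds with equality. While the debt is positive, a payment preserves $z+2h$ and does not lower $z+h$. A fill preserves $z+h$ and does not raise $z+2h$.

During a payment, the mass poured minus the debt cancelled varies continuously. By Lemma~\ref{lem:tokens}(a), it lies between half the mass and the whole mass. It therefore reaches $h$ at a mass $P\in[h,2h]$. By Lemma~\ref{lem:tokens}(b) and \eqref{eq:inv}, the class has a neighbor of the lot at level at most $2\alpha-2h\le1-2h$, so there is room for this mass. Each class takes at most one unit before the final fill, so the lot is large enough.

Finally, consider
\[
W_i-\alpha\,\nu_i(C_i)-\sum_{\text{tokens of class }i}(\alpha-\text{debt}).
\]
This quantity starts at zero. Deleting a token with debt $h$ lowers it by $h$, and the ensuing payment raises it by $h$. By Lemma~\ref{lem:tokens}(a), a fill does not lower it. Since no debt exceeds $\alpha$, the last claim follows.
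\end{proof}

\begin{lemma}\label{lem:welfare}
Let $\tau=1$ for \alg{} and $\tau=q$ for the skipping variant, and put $c_\tau=\tau c(\alpha)+(1-\tau)/e$. The algorithm is $\frac{1-c_\tau}{1+\eta}$-USW, where $\eta\to0$ as $m\to\infty$, uniformly over instances.
\end{lemma}

\begin{proof}
We define a potential on copies and tokens, bound its growth during one lot, and conclude by weak duality.

\paragraph{Potential of a copy.} Let $b=e^{\alpha-1}$. Let $g$ be the odd function on $[-\alpha,\alpha]$ with $g(v)=b(1-\sqrt{1-2v})$ for $v\ge0$, and let $G(v)=\int_0^vg$. Define
\[
u_1(z)=\begin{cases}b+g(z-\alpha)&0\le z\le\alpha,\\ e^{z-1}&\alpha\le z\le1,\end{cases}
\qquad u(z)=\tau u_1(z)+(1-\tau)e^{z-1},\qquad U(z)=\int_0^zu .
\]
The function $u$ is continuous and increasing, with values in $[0,1]$. Let $\eta$ be its largest increase over an interval of length $1/m$. For $|v|<\alpha$ we have $g'(v)=b(1-2|v|)^{-1/2}\ge be^{v}$. Hence
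\begin{equation}\label{eq:lip}
u(z)-u(\ell)\le g(z-\alpha)-g(\ell-\alpha)\qquad\text{for }0\le\ell\le z\le2\alpha .
\end{equation}

Let $s(z)=c(\alpha)+\int_0^zu_1-u_1(z)$. For $z=\alpha-v\le\alpha$, write $\omega=\sqrt{1-2v}$. Direct integration gives $c(\alpha)+\int_0^zu_1=b(2+\omega^3)/3$ and $G(v)=b\bigl(v-(1-\omega^3)/3\bigr)$. Therefore
\begin{equation}\label{eq:s}
s(\alpha-v)=b\Bigl(\frac23-\omega+\frac{\omega^3}3\Bigr)=2\bigl(v\,g(v)-G(v)\bigr)\ge0,
\end{equation}
and $s(z)=0$ for $z\ge\alpha$. By linearity,
\begin{equation}\label{eq:ode}
u(z)+\tau s(z)=c_\tau+U(z),\qquad\text{and in particular}\qquad U(1)=1-c_\tau .
\end{equation}

\paragraph{Potential of a token.} A token without debt has potential zero. A token with position $z$ and debt $h>0$ has potential
\[
\Phi(z,h)=\frac12\int_z^{z+2h}g(t-\alpha)\,dt .
\]
By \eqref{eq:inv}, the interval $[z,z+2h]$ lies in $[0,2\alpha]$ and its midpoint is at least $\alpha$. Since $g$ is odd and increasing, every token has nonnegative potential. Initially the potential is $\Phi(0,\alpha)=0$.

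The derivative $g'(v)$ increases with $|v|$. So among intervals of length $t$, the one centered at zero has the smallest increment of $g$, namely $2g(t/2)$. Integrating over $t\in[0,2h]$ gives
\begin{equation}\label{eq:phi}
\Phi(z,h)\ge h\,g(z-\alpha)+2G(h)\qquad\text{whenever }0\le z\le z+2h\le2\alpha .
\end{equation}
Let $\Pi$ be the sum of $U(\text{level})$ over all copies plus the sum of all token potentials. Initially $\Pi=0$.

Fix a lot that has a neighbor, and let $\ell$ be the lowest level of a neighbor when the lot arrives. No level rises by more than $k/(km)=1/m$ during the lot.

\paragraph{Fills.} The target set of a fill contains a copy that had level $\ell$. So all its mass is added at levels at most $\ell+1/m$. When an indebted token moves, both ends of its interval $[z,z+2h]$ move inward at unit speed. Its potential changes at rate $-\frac12\bigl(g(z-\alpha)+g(z+2h-\alpha)\bigr)$, which is at most zero by \eqref{eq:inv}. A fill of mass $P$ thus raises $\Pi$ by at most $P(u(\ell)+\eta)$.

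\paragraph{Payments.} Suppose that registration with class $i$ deletes a token with position $z'$ and debt $h>0$, and that the payment has mass $P$. Let $z$ be the lowest level of a neighbor in $C_i$ before the payment. Then $\ell\le z\le z'\le2\alpha-2h$. There are three contributions to the change in $\Pi$.
\begin{itemize}
\item The potential of the copies rises by at most $P(u(z)+\eta)$.
\item The deleted token removes $\Phi(z',h)\ge\Phi(z,h)\ge h\,g(z-\alpha)+2G(h)$, by \eqref{eq:phi}.
\item The cancelled debt is $P-h$, so tokens move a total distance of $2(P-h)$ while indebted. They move only at positions at least $z$, and the upper ends of their intervals stay fixed. Their potential thus changes by at most $-(P-h)\,g(z-\alpha)$.
\end{itemize}
Adding these and applying \eqref{eq:lip}, we get
\[
\Delta\Pi\le P\bigl(u(z)+\eta-g(z-\alpha)\bigr)-2G(h)\le P(u(\ell)+\eta)+\bigl[P\,g(\alpha-\ell)-2G(h)\bigr].
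\]
The bracket is at most $s(\ell)$. If $\ell\ge\alpha$, it is at most zero. If $v=\alpha-\ell>0$, then $P\le2h$, the convexity of $G$, and \eqref{eq:s} bound it by
\[
2\bigl(h\,g(v)-G(h)\bigr)\le2\bigl(v\,g(v)-G(v)\bigr)=s(\ell).
\]

\paragraph{One lot.} If $\ell<\alpha$, there are at most $\tau k$ payments. Otherwise $s(\ell)=0$. So if a total mass $Q$ of the lot is assigned, then over the whole lot
\[
\Delta\Pi\le Q(u(\ell)+\eta)+\tau k\,s(\ell).
\]
If $Q=k$, give the lot the price $\pi=U(1)-U(\ell)$. By \eqref{eq:ode},
\begin{equation}\label{eq:lot}
\Delta\Pi+k\pi\le(1+\eta)Q .
\end{equation}
If $Q<k$, give it the price $\pi=0$. In this case all its neighbors end up saturated, so $\ell\ge1-1/m\ge\alpha$ and $s(\ell)=0$. Since $u\le1$, inequality \eqref{eq:lot} holds again. Lots without neighbors also get price zero.

\paragraph{Duality.} In both cases, a copy with final level $x$ and a lot that it likes satisfy $U(x)+\pi\ge U(1)=1-c_\tau$. Copies have capacity $1$ and lots have mass $k$. Summing over an optimal matching of the scaled instance, whose welfare we denote by $\mathrm{OPT}$, gives
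\[
(1-c_\tau)\,\mathrm{OPT}\le\sum_{\text{copies}}U(x)+k\sum_{\text{lots}}\pi\le\Pi+k\sum_{\text{lots}}\pi\le(1+\eta)\sum_iW_i .
\]
The second step uses that token potentials are nonnegative, and the third sums \eqref{eq:lot} over all lots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We take the three properties in turn.

\paragraph{NW.} The final fill leaves part of a lot unassigned only if all its neighbors are saturated.

\paragraph{USW.} Both bounds follow from Lemma~\ref{lem:welfare}.

\paragraph{CPROP.} The $k$ bundles of any matching contain on average at most $1/k$ of each item. Since $V_i^*$ is concave and monotone, there is a matching $(x_{a,o})$ along the edges of $N_i$ that has value at least $\prop_i$ and uses at most $1/k$ of each item. Put weight $x_{a,o}/m$ between each copy of $a$ and each lot of $o$. Every copy and every lot then carries weight at most $1$. By the integrality of the bipartite matching polytope, at least $km\cdot\prop_i$ copies in $C_i$ can be matched to distinct lots that they like.

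In case (i), every lot is registered. Lemma~\ref{lem:invariant} gives $W_i\ge\alpha\,km\cdot\prop_i$.

In case (ii), suppose that $n_i$ lots are not registered with class $i$. Each gives the class one unit, so $n_i\le W_i$. Lemma~\ref{lem:invariant} with parameter $\alpha'$ gives
\[
km\cdot\prop_i\le\nu_i(C_i)+n_i\le W_i/\alpha'+W_i=W_i/\alpha .
\]
In both cases $V_i(X)=W_i/(km)\ge\alpha\,\prop_i$.
\end{proof}

\section{Impossibility Results}\label{sec:imp}

We now show that the leading term of the loss in Theorem~\ref{thm:alg}(ii) is unavoidable.

\begin{theorem}\label{thm:imp}
Let $0<\alpha\le1-1/e$.
\begin{enumerate}
\item[(i)] For every $k\ge2$, we have $\beta_k(\alpha)<1-\frac1e$. Moreover, $\beta_k(\alpha)\le1-\frac1e-\frac{q\alpha^3}{3e}+O(\alpha^4)$ as $\alpha\to0$, uniformly in $k$.
\item[(ii)] $\beta_\infty(\alpha)\le1-e^{\alpha^3/3-1}$.
\item[(iii)] $\beta_\infty(1-1/e)<0.5436$.
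\end{enumerate}
\end{theorem}

By Section~\ref{sec:model}, it suffices to consider deterministic algorithms for divisible items. The instance has two phases. The second phase turns the levels reached in the first into unassigned items. Estimates of the following kind appear in \citet{TZ} and \citet{BS}. We give a short proof for arbitrary starting levels.

\begin{lemma}\label{lem:second}
Suppose that the agents of a set $H$ currently have levels $(x_a)_{a\in H}$ under a deterministic algorithm. There is a continuation with $|H|$ items that can be perfectly matched to $H$, and of which the algorithm leaves a total of at least $\sum_{a\in H}e^{x_a-1}-1$ unassigned.
\end{lemma}

\begin{proof}
Initially all agents in $H$ are active. Each item is liked by exactly the active agents. After it is divided, an active agent of lowest level is deactivated. Matching each item to that agent gives a perfect matching.

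Let $\mu_t$ be the assigned amount of item $t$. Let $\ell_t$ be the level of the agent deactivated after it, with $\ell_0=0$. Consider the sum of $e^{\text{level}-1}$ over the active agents. Before item $t$, all active levels are at least $\ell_{t-1}$, so dividing the item raises the sum by at least $\mu_te^{\ell_{t-1}-1}$. The deactivation then lowers it by $e^{\ell_t-1}$. Since the sum ends at zero,
\[
\sum_{a\in H}e^{x_a-1}\le\sum_t\bigl(e^{\ell_t-1}-e^{\ell_{t-1}-1}\bigr)+\sum_t(1-\mu_t)e^{\ell_{t-1}-1}\le1+\sum_t(1-\mu_t).\qedhere
\]
\end{proof}

The first phase has a parameter $\rho$ that controls the size of the large class. Define
\[
\kappa(\rho)=\frac{\rho^2(1-\rho)}{3(2-\rho+\rho^2)},\qquad
\Lambda_k(\alpha,\rho)=\ln\frac{1-\rho/k}{1+q\rho}+\frac{q\rho\,(\alpha\rho-\kappa(\rho))-(1-\rho)\ln(1-\rho)}{1-\rho/k}.
\]

\begin{proposition}\label{prop:general}
For all $k\ge2$ and $\alpha,\rho\in(0,1-1/e]$, we have $\beta_k(\alpha)\le1-\exp\bigl(\Lambda_k(\alpha,\rho)-1\bigr)$.
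\end{proposition}

\begin{proof}
Fix a deterministic algorithm that is $\alpha$-CPROP and $\beta$-USW. By continuity, we may assume that $\rho$ is rational. Put $R=1/\rho-1$, and let $n$ be a large integer such that $nR$ is an integer.

\paragraph{First phase.} Classes $1,\dots,k-1$ are \emph{small} and have $n$ agents each. Class $k$ is \emph{large} and has $kn(1+R)$ agents. Order the agents of each class independently and uniformly at random. In round $t=1,\dots,n$, there arrive $k$ items. They are liked by the agents in positions at least $t$ in each small class, and by the agents in positions greater than $k(t-1)$ in the large class. The last $knR$ agents of the large class form the \emph{reserve}.

\paragraph{What proportionality forces.} Suppose that the input ends here. For every $t$, match one item of round $t$ to position $t$ of each small class, and one to position $kt$ of the large class. Every bundle then contains one item from each round, so it is worth $n$ to each small class. Hence $\prop_i\ge\mms_i\ge n$ for all $i<k$.

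Let $kp_t$ and $kp'_t$ be the expected amounts that the algorithm assigns in round $t$ to the small classes and to the large class, respectively. Then $p_t+p'_t\le1$, and $\alpha$-CPROP implies
\begin{equation}\label{eq:forced}
\frac1n\sum_tp_t\ge q\alpha .
\end{equation}

Write $r_t=n-t+1$. Given the input through round $t$, the agents of a class who like the items of that round are in uniformly random order. Let $\xi_j$ be the expected level of the agent in position $j$ after the first phase, averaged over the small classes. Let $y$ be the expected level at any fixed position of the reserve. It follows that
\begin{equation}\label{eq:levels}
\xi_j=\sum_{t\le j}\frac{p_t}{q\,r_t},\qquad y=\sum_{t=1}^n\frac{p'_t}{nR+r_t}.
\end{equation}

\paragraph{Second phase.} Apply Lemma~\ref{lem:second} to the set $H$ consisting of the small classes and the reserve. The items of round $t$ can be matched to positions $k(t-1)+1,\dots,kt$ of the large class, which lie outside $H$. So all $kn(1+q+R)$ items can be matched, and the algorithm may leave at most a $1-\beta$ fraction of them unassigned. Taking expectations, using Jensen's inequality, and dividing by $kn$, we obtain
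\begin{equation}\label{eq:loss}
(1-\beta)(1+q+R)+\frac1{kn}\ \ge\ L:=\frac1n\sum_t(1-p_t-p'_t)+\frac qn\sum_je^{\xi_j-1}+Re^{y-1}.
\end{equation}

\paragraph{Bounding the loss.} We weight the positions so that, in every round, mass sent to the small classes counts exactly $\rho$ more than mass sent to the large class. Let
\[
\sigma_t=\frac{nR}{nR+r_t},\qquad w_j=\rho+\frac{(nR)^2}{(nR+r_j)(nR+r_j-1)} .
\]
Telescoping gives $\sum_{j\ge t}w_j=r_t(\rho+\sigma_t)$. Since $\sigma_1=1-\rho$, we have $\sum_jw_j=n$. By \eqref{eq:levels} and \eqref{eq:forced},
\[
\frac qn\sum_jw_j\xi_j+Ry=\frac1n\sum_t\bigl(\rho p_t+\sigma_t(p_t+p'_t)\bigr)\ge q\alpha\rho+\frac1n\sum_t\sigma_t(p_t+p'_t).
\]
Fix $\lambda\in(0,1]$. We use the tangent inequality $e^{x-1}\ge vx-v\ln v$, with $v=\lambda w_j$ for $x=\xi_j$ and with $v=\lambda$ for $x=y$. We also use $1-p_t-p'_t\ge\lambda\sigma_t(1-p_t-p'_t)$. The terms that depend on the algorithm cancel, leaving
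\[
L\ge\lambda\Bigl(q\alpha\rho+\frac1n\sum_t\sigma_t-\frac qn\sum_jw_j\ln w_j-(q+R)\ln\lambda\Bigr).
\]

Let $n\to\infty$. The average of the $\sigma_t$ tends to $\int_0^1\frac R{R+t}\,dt=-R\ln(1-\rho)$. The average of $w_j\ln w_j$ tends to $\int_0^1w\ln w$, where $w(t)=\rho+R^2/(R+t)^2$. This integral is at most $\kappa(\rho)$, by Lemma~\ref{lem:calc}(a) in the appendix. Hence
\[
(1-\beta)(1+q+R)\ge(q+R)\,\lambda\,(A-\ln\lambda),\qquad\text{where }A=\frac{q(\alpha\rho-\kappa(\rho))-R\ln(1-\rho)}{q+R}.
\]
Since $\rho\le1-1/e$, we have $A\le1$, so we may choose $\lambda=e^{A-1}$. This gives
\[
1-\beta\ge\frac{q+R}{1+q+R}\,e^{A-1}.
\]
The identities $\rho R=1-\rho$, $\rho(q+R)=1-\rho/k$, and $\rho(1+q+R)=1+q\rho$ show that the right side equals $\exp(\Lambda_k(\alpha,\rho)-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:imp}]
The first two parts use Proposition~\ref{prop:general} with $\rho=\alpha$. The third interrupts the first phase.

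\paragraph{A fixed number of classes.} By Lemma~\ref{lem:calc}(b), $\Lambda_k(\alpha,\alpha)=q\alpha^3/3+O(\alpha^4)$ uniformly in $k$. This gives the asymptotic bound in (i), and it shows that $\beta_k(\alpha)<1-1/e$ for all sufficiently small $\alpha>0$. Since $\beta_k$ is nonincreasing, the strict inequality holds on the whole range.

\paragraph{An unrestricted number of classes.} By Lemma~\ref{lem:calc}(c), $\lim_{k\to\infty}\Lambda_k(\alpha,\alpha)\ge\alpha^3/3$. This proves (ii).

\paragraph{Optimal proportionality.} Let $\beta<\beta_\infty(1-1/e)$. For each $k$, take a deterministic algorithm that is $(1-1/e)$-CPROP and $\beta$-USW. Run it on the first phase with $\rho=1/2$ and $n=5k$, and let $k\to\infty$. By \eqref{eq:levels}, the sequence $\xi_j$ is nondecreasing. Since $p_t\le1$ and levels are at most $1$, \eqref{eq:levels} and \eqref{eq:forced} also give
\[
\xi_j\le\min\Bigl\{1,\ \frac1q\ln\frac n{n-j}\Bigr\},\qquad\frac1n\sum_j\xi_j\ge1-\frac1e ,
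\]
where the logarithm is read as $+\infty$ for $j=n$. The function $\xi^*(t)=\min\{1,-\ln(1-t)\}$ has integral exactly $1-1/e$ over $[0,1]$. So the step functions $t\mapsto\xi_{\lceil tn\rceil}$ converge to $\xi^*$ in $L^1$. Because they are monotone, $\xi_T\to1$ for $T=\lfloor(1-1/e)n\rfloor$.

Now stop the first phase after round $T$. At this point the expected level at position $j$, averaged over the small classes, is $\xi_{\min\{j,T\}}$. Apply Lemma~\ref{lem:second} to the agents in positions greater than $n/5$ in the small classes. As before, all items can be matched. Their number is $kn\,(9/5-1/e+o(1))$. By Jensen's inequality, the expected unassigned amount is at least
\[
kn\Bigl(\int_{1/5}^1e^{\xi^*(t)-1}\,dt-o(1)\Bigr)=kn\Bigl(\frac{2+\ln(4/5)}e-o(1)\Bigr).
\]
Thus $1-\beta\ge\frac{2+\ln(4/5)}{9e/5-1}=0.45643\ldots$, which proves (iii).
\end{proof}

Theorem~\ref{thm:main} now follows. The upper bound is Theorem~\ref{thm:imp}(i). The lower bound follows from Theorem~\ref{thm:alg}(ii) and \eqref{eq:c}, because $\alpha'=\alpha+O(\alpha^2)$.

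\begin{remark}
The shares in our instance are certified by integral matchings. The bounds of Theorem~\ref{thm:imp} therefore remain valid if $\alpha$-CPROP is weakened to $\mathbb E[V_i(X)]\ge\alpha\,\mms_i$. They also remain valid if the number of items is announced in advance, since shorter inputs can be padded with items that nobody likes.
\end{remark}

\section{Discussion}

With two or more classes, the optimal online welfare ratio leaves no room for any constant approximation of class proportionality. The conflict is nevertheless mild for divisible items. By Theorem~\ref{thm:main}, giving up a small amount $\delta$ of the welfare ratio buys every class a $(1+o(1))(3e\delta/q)^{1/3}$ fraction of its share, and no more.

We have not determined $\beta_k(\alpha)$ exactly at any fixed $\alpha>0$. The range $\alpha>1/2$ is the least understood, because a payment of \alg{} could then exceed a $1/k$ fraction of a lot, so a different rate of cancelling debts is needed. We also do not know whether a randomized algorithm for indivisible items can attain the cubic loss.

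\appendix
\section{Omitted Material from Section~\ref{sec:imp}}

\begin{lemma}\label{lem:calc}
The following estimates hold.
\begin{enumerate}
\item[(a)] For $\rho\in(0,1)$, $R=1/\rho-1$, and $w(t)=\rho+R^2/(R+t)^2$, we have $\int_0^1w\ln w\le\kappa(\rho)$.
\item[(b)] $\Lambda_k(\alpha,\alpha)=q\alpha^3/3+O(\alpha^4)$ as $\alpha\to0$, uniformly in $k\ge2$.
\item[(c)] $\lim_{k\to\infty}\Lambda_k(\alpha,\alpha)\ge\alpha^3/3$ for $0<\alpha\le2/3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $R/(R+1)=1-\rho$, we have $\int_0^1w=1$ and
\[
\int_0^1(w-1)^2=\frac R3\bigl(1-(1-\rho)^3\bigr)-(1-\rho)^2=\frac{\rho^2(1-\rho)}3 .
\]
Also $w(t)\ge w_0:=1-\rho+\rho^2$ on $[0,1]$, and $w_0\le1$. For $x\ge1$, Taylor's theorem gives $x\ln x\le(x-1)+(x-1)^2/2$. For $0<x\le1$, the standard inequality $\ln x\le2(x-1)/(x+1)$ gives $x\ln x\le(x-1)+(x-1)^2/(1+x)$. So $w\ln w\le(w-1)+(w-1)^2/(1+w_0)$ on $[0,1]$. Integrating proves the claim.

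(b) Write $\delta=1/k$, so that $q=1-\delta$. Uniformly in $\delta\in[0,1/2]$,
\begin{align*}
\ln\frac{1-\delta\alpha}{1+q\alpha}&=-\alpha+\Bigl(\frac12-\delta\Bigr)\alpha^2-\Bigl(\frac13-\delta+\delta^2\Bigr)\alpha^3+O(\alpha^4),\\
\frac{-(1-\alpha)\ln(1-\alpha)}{1-\delta\alpha}&=\alpha-\Bigl(\frac12-\delta\Bigr)\alpha^2-\Bigl(\frac16+\frac\delta2-\delta^2\Bigr)\alpha^3+O(\alpha^4),\\
\frac{q\alpha(\alpha^2-\kappa(\alpha))}{1-\delta\alpha}&=\frac56\,q\alpha^3+O(\alpha^4).
\end{align*}
The first two lines add up to $-q\alpha^3/2+O(\alpha^4)$. Adding the third proves the claim.

(c) The limit equals $\alpha^3-\alpha\kappa(\alpha)-(1-\alpha)\ln(1-\alpha)-\ln(1+\alpha)$. Since $\kappa(\alpha)\le\alpha^2/6$, it is at least $\alpha^3/3+D(\alpha)$, where
\[
D(\alpha)=\frac{\alpha^3}2-(1-\alpha)\ln(1-\alpha)-\ln(1+\alpha).
\]
We have $D(0)=D'(0)=0$ and
\[
D''(\alpha)=\frac{\alpha^2(2-3\alpha-3\alpha^2)}{(1-\alpha)(1+\alpha)^2}.
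\]
Thus $D$ is first convex and then concave on $[0,2/3]$, and it is nonnegative on the convex part. As $D(2/3)=\frac4{27}+\frac13\ln3-\ln\frac53>0.003$, it is nonnegative at both ends of the concave part, and hence throughout.
\end{proof}

\end{document}
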